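\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\allowdisplaybreaks

\begin{document}
\title{Exact Concavity Conditions for Randomized Tuning of $\chi^2$ and CUSUM Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the impact of a stealthy sensor attack on a linear Gaussian control system is concave in the mean time between false alarms $\tau$. For the $\chi^2$ detector, the impact is strictly concave for every number of sensors and all $\tau\geq1$. For sensor-wise CUSUM detectors on standardized residues, with $\tau$ measured per sensor, we give a necessary and sufficient condition. It covers every bias that is an affine function of the threshold with nonnegative coefficients, and it uses the true run length in place of Siegmund's approximation. The main step is a proof that the in-control average run length of the Gaussian CUSUM is strictly convex in the threshold, for every positive bias. We also find the CUSUM impact in closed form, and give a plant for which it is not concave.
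\end{abstract}
\begin{IEEEkeywords}
Networked control systems, Attack detection, CUSUM, Average run length.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
An anomaly detector limits the damage that an adversary can do to a control system without being noticed. A lower threshold reduces this damage, called the \emph{impact}, and also shortens the mean time between false alarms $\tau$. Urbina \emph{et al.} \cite{urbina} proposed to assess a detector by the curve of impact against $\tau$. The work \cite{game} selects a point on this curve through a game, and the article \cite{bayes} selects the point at random, as a moving target defense.

Anand, Hassan and Sandberg \cite{anand} asked when this curve is concave. On a strictly concave curve, a random operating point has a smaller average impact than the fixed operating point with the same average $\tau$.

\subsection{Motivation}
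The answer in \cite{anand} is partial. For the $\chi^2$ detector with $m$ sensors and threshold $\alpha$, its main theorem gives concavity while $\alpha\leq m-2$. Such thresholds lie below the nominal mean of the test statistic. For even $m$, it also gives a pointwise criterion, which is checked numerically.

For the CUSUM detector \cite{page}, two more serious gaps remain. Firstly, when the bias is constant, \cite{anand} assumes that the impact is affine in $\alpha$ and leaves open whether this is true. Secondly, all its CUSUM concavity results replace $\tau$ by Siegmund's approximation \cite{siegmund}. A close approximation of a function does not determine the sign of its second derivative, so those results do not establish concavity for the actual detector. The true Average Run Length (ARL) solves an integral equation \cite{page}, and gradients of its solution have been used in numerical chart design \cite{huang}. We know of no earlier proof that it is convex.

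We close these gaps through the following contributions.
\begin{enumerate}[(1)]
\item For the $\chi^2$ detector, we prove strict concavity for all $m$ and $\tau$, and determine which powers of the impact are concave. This part is short, and rests on the known increasing failure rate of the $\chi$ distribution (see \cite{yu}).
\item For the CUSUM detector, we derive the impact in closed form. It need not be affine in the threshold.
\item We prove that all second partial derivatives of the exact in-control Gaussian ARL, with respect to threshold and bias, are positive whenever both parameters are positive. This is the main technical result.
\item For a bias $b=b_0+\delta\alpha$ with $b_0,\delta\geq0$, we deduce a necessary and sufficient condition for the CUSUM impact to be concave in the exact per-sensor ARL.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:con} concludes. The appendix contains the proofs.

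Notation: The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. The spectral radius of $A$ is $\rho(A)$. Subscripts $h$ and $b$ on the function $\Lambda$ denote partial derivatives.

\section{Problem formulation}\label{sec:problem}
We work in the model of \cite{anand}, recalled below.

\subsection{System description}
The plant and its observer-based controller are
\begin{align*}
x[k+1]&=Ax[k]+Bu[k]+\omega[k],\\
\hat x[k+1]&=A\hat x[k]+Bu[k]+Lr[k],
\end{align*}
with $y=Cx+v$, $u=-K\hat x$ and residue $r=\tilde y-C\hat x$. Here $x\in\mathbb R^n$, and $\tilde y\in\mathbb R^m$ is the received version of $y$. The noises $\omega$ and $v$ are independent, white, zero-mean and Gaussian, with covariances $\Sigma_w$ and $\Sigma_v$.
\begin{assumption}\label{ass}
The observer is a Kalman filter in steady state, the residue covariance $\Sigma_r$ is positive definite, and $\rho(A)$, $\rho(A-BK)$, $\rho(A-LC)<1$. $\hfill\triangleleft$
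\end{assumption}
Without an attack, the residues are then i.i.d.\ $\mathcal N(0,\Sigma_r)$.

\paragraph{Stateless detector}
The $\chi^2$ detector raises an alarm when $r[k]^T\Sigma_r^{-1}r[k]>\alpha$. Hence $1/\tau=\Pr(\chi^2_m>\alpha)$.

\paragraph{Stateful detector}
Let $\bar r_i=r_i/\sqrt{(\Sigma_r)_{ii}}$. Sensor $i$ runs
\begin{equation}\label{eq:cusum}
S_i^\pm[k+1]=\max(0,S_i^\pm[k]-b\pm\bar r_i[k])
\end{equation}
from $S_i^\pm[0]=0$, and raises an alarm when either statistic exceeds $\alpha$. For the residue covariances treated in the CUSUM concavity results of \cite{anand}, which are multiples of $I$, standardization is a change of units. As in \cite{anand}, $\tau$ is the expected time to the first false alarm of a given sensor. We take
\begin{equation}\label{eq:bias}
b=b_0+\delta\alpha,\qquad b_0,\delta\geq0,\quad b_0+\delta>0.
\end{equation}
The two cases in \cite{anand} are $b_0=0$ and $\delta=0$.

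\subsection{Adversarial description}
The adversary knows the model and the threshold, and can read and overwrite all measurements. It can therefore impose any residue $r_a[k]=\Sigma_r^{1/2}a[k]$ for $0\leq k<N$. The resulting deviations of the state and of the estimation error start at zero and satisfy
\begin{align*}
x_a[k+1]&=(A-BK)x_a[k]+BKe_a[k],\\
e_a[k+1]&=Ae_a[k]-Lr_a[k].
\end{align*}
Thus $x_a[N]=H\mathbf a$ for a matrix $H$, where $\mathbf a$ stacks the vectors $a[k]$. We assume $H\neq0$ throughout. The impact is
\begin{equation}\label{eq:impact}
\max\{\|H\mathbf a\|_\infty:\ \mathbf a\text{ raises no alarm}\},
\end{equation}
written $\mathbb I_{\chi^2}$ or $\mathbb I_c$ according to the detector.
\begin{problem}
Find all intervals of $\tau$ on which \eqref{eq:impact} is concave, without approximating $\tau$. $\hfill\triangleleft$
\end{problem}
\begin{remark}
Concavity applies to a threshold that is drawn before a run and then held fixed, with $\tau$ and the impact both averaged over the draw. Redrawing at every sample is a different scheme, about which we make no claim. For the $\chi^2$ detector, it yields the harmonic mean of the values of $\tau$. $\hfill\triangleleft$
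\end{remark}

\section{Results and Discussion}\label{sec:results}
Section~\ref{ssec:chi} treats the stateless detector, and Section~\ref{ssec:cusum} the stateful one.

\subsection{$\chi^2$ detector}\label{ssec:chi}
\subsubsection{Main results}
The failure rate of the $\chi$ distribution is
\[
\pi_m(x)=\frac{x^{m-1}e^{-x^2/2}}{\int_x^\infty y^{m-1}e^{-y^2/2}dy}.
\]
Define $\Psi_m(x)=m-x^2+2x\pi_m(x)$ and $p_m=\inf_{x>0}\Psi_m(x)$.
\begin{theorem}[Global concavity]\label{thm:chi}
Let $m\geq1$.
\begin{enumerate}[(1)]
\item The impact $\mathbb I_{\chi^2}$ is strictly concave in $\log\tau$, and hence in $\tau$, over all $\tau\geq1$.
\item For $p>0$, the power $\mathbb I_{\chi^2}^{\,p}$ is concave in $\tau$ on $[1,\infty)$ if and only if $p\leq p_m$. Moreover, $p_1=1$, and $2\leq p_m\leq m$ for $m\geq2$. $\hfill\square$
\end{enumerate}
\end{theorem}

\subsubsection{Discussion}
Theorem~\ref{thm:chi} removes the restriction $\alpha\leq m-2$. The criterion of \cite{anand} for even $m$ is equivalent to $\Psi_m(\sqrt\alpha)>2$, and the proof shows that this holds for every $m\geq2$. The non-concave curve for $m=1$ in \cite[Fig.~1]{anand} shows the \emph{squared} impact, and is explained by $p_1=1$.

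\subsection{CUSUM detector}\label{ssec:cusum}
\subsubsection{Main results}
We first express the impact in terms of $(\alpha,b)$, then study the ARL, and finally combine the two. Write the $l$-th component of $x_a[N]$ as $\sum_{i=1}^m\sum_{k=0}^{N-1}d_{li}[k]\bar r_{a,i}[k]$, and set $d_{li}[-1]=d_{li}[N]=0$. Define
\[
W_l=\sum_{i,k}|d_{li}[k]|,\quad
V_l=\frac12\sum_{i=1}^m\sum_{k=0}^{N}\big|d_{li}[k]-d_{li}[k-1]\big|.
\]
\begin{lemma}\label{lem:impact}
For all $\alpha,b\geq0$,
\begin{equation}\label{eq:closed}
\mathbb I_c=\max_{1\leq l\leq n}(\alpha V_l+bW_l).
\end{equation}
\end{lemma}
The maximizing index can change with $\alpha$. The next example thus answers the linearity question of \cite{anand} in the negative.
\begin{exmp}\label{ex}
Let $A=K=\mathrm{diag}(\frac12,-\frac12)$, $B=\Sigma_v=I$, $C=\mathrm{diag}(\frac45,1)$, $\Sigma_w=\mathrm{diag}(\frac{25}{16},1)$ and $N=3$. In the coordinates $Cx$, the two loops have the same Riccati equation. Hence $\Sigma_r$ is a multiple of $I$, and $L$ is a positive multiple of $\mathrm{diag}(5,-4)$. Since $x_a[3]=-A^2Lr_a[0]-ALr_a[1]$, the impact \eqref{eq:closed} is proportional to
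\[
\max(10\alpha+15b,\ 12\alpha+12b).
\]
For constant $b>0$, its slope jumps upward at $\alpha=3b/2$. $\hfill\triangleleft$
\end{exmp}

Let $\Lambda(h,b)$ be the expected first time at which the single statistic $S_i^+$ in \eqref{eq:cusum} exceeds $h$, when the $\bar r_i[k]$ are i.i.d.\ $\mathcal N(0,1)$.
\begin{theorem}[Convexity of the exact ARL]\label{thm:arl}
For all $h>0$ and $b>0$, the derivatives $\Lambda_h$, $\Lambda_b$, $\Lambda_{hh}$, $\Lambda_{hb}$ and $\Lambda_{bb}$ are strictly positive. $\hfill\square$
\end{theorem}

\begin{theorem}[Necessary and sufficient conditions]\label{thm:cusum}
Consider the detector \eqref{eq:cusum} with bias \eqref{eq:bias}, under Assumption~\ref{ass} and with any number of sensors. Let $\tau$ be the exact per-sensor ARL, and let $\tau_0=1/(2Q(b_0))$.
\begin{enumerate}[(1)]
\item The threshold $\alpha(\tau)$ is strictly increasing and strictly concave on $[\tau_0,\infty)$.
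\item The impact $\mathbb I_c$ is concave on an interval of $\tau$ if and only if one index $l$ attains the maximum in \eqref{eq:closed} throughout that interval. It is then strictly concave there. At most $n$ such intervals are needed to cover $[\tau_0,\infty)$.
\item The impact is concave on all of $[\tau_0,\infty)$ if and only if one index maximizes both $b_0W_l$ and $V_l+\delta W_l$. $\hfill\square$
\end{enumerate}
\end{theorem}

\subsubsection{Discussion}
When $b=\delta\alpha$, the condition in (3) always holds. The corresponding result of \cite{anand} needs one sensor, two lower bounds on the threshold, and the approximate ARL. None of these is needed here.

When $b$ is constant, the impact is globally concave exactly when the same state has the largest $W_l$ and the largest $V_l$. This can be read off the impulse response. It fails in Example~\ref{ex}, where a fixed threshold at the corner is better than a mixture of two nearby thresholds with the same mean $\tau$.

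\section{Conclusions}\label{sec:con}
We solved the concavity problem of \cite{anand} for linear Gaussian systems. The $\chi^2$ impact is always concave. With the bias \eqref{eq:bias}, the CUSUM impact is concave in the exact per-sensor ARL, except at the points where the most affected state changes. Non-Gaussian residues, and the time to the first alarm among several CUSUM detectors, remain to be studied.

\begin{thebibliography}{99}
\bibitem{urbina} D. I. Urbina \emph{et al.}, ``Limiting the impact of stealthy attacks on industrial control systems,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{game} D. Umsonst and H. Sandberg, ``A game-theoretic approach for choosing a detector tuning under stealthy sensor data attacks,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{bayes} D. Umsonst, S. Sar{\i}ta\c{s}, G. D\'an, and H. Sandberg, ``A Bayesian Nash equilibrium-based moving target defense against stealthy sensor attacks,'' arXiv:2111.06682, 2021.
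\bibitem{anand} S. C. Anand, K. Hassan, and H. Sandberg, ``Feasibility of randomized detector tuning for attack impact mitigation,'' arXiv:2503.11417, 2025.
\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{siegmund} D. Siegmund, \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{huang} W. Huang, L. Shu, and W. Jiang, ``A gradient approach to the optimal design of CUSUM charts under unknown mean-shift sizes,'' \emph{J. Qual. Technol.}, vol. 48, 2016.
\bibitem{yu} Y. Yu, ``On log-concavity of the generalized Marcum Q function,'' arXiv:1105.5762, 2011.
\bibitem{sampford} M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{bellman} R. Bellman, ``Functional equations in the theory of dynamic programming. VII. A partial differential equation for the Fredholm resolvent,'' \emph{Proc. Amer. Math. Soc.}, vol. 8, 1957.
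\bibitem{karlin} S. Karlin, ``Total positivity, absorption probabilities and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 111, 1964.
\bibitem{spitzer} F. Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 82, 1956.
\bibitem{lotov} V. I. Lotov, ``On some boundary crossing problems for Gaussian random walks,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{chang} J. T. Chang and Y. Peres, ``Ladder heights, Gaussian random walks and the Riemann zeta function,'' \emph{Ann. Probab.}, vol. 25, 1997.
\end{thebibliography}

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thesectiondis}{A.\arabic{section}.}

\section{Proof of Theorem \ref{thm:chi}}
\begin{proof}
The stealth constraint is $\|a[k]\|_2\leq\sqrt\alpha$ for all $k$. Hence the impact is a positive multiple of $x=\sqrt\alpha$, as noted in \cite{game}.

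Proof of (1): We have $d\log\tau/dx=\pi_m(x)$, and
\[
\frac1{\pi_m(x)}=\int_0^\infty(1+s/x)^{m-1}e^{-xs-s^2/2}ds
\]
is strictly decreasing. So $\log\tau$ is increasing and strictly convex in $x$, and its inverse is increasing and strictly concave.

Proof of (2): Using $\pi_m'/\pi_m=(m-1)/x-x+\pi_m$, we get
\[
\frac{d}{dx}\log\frac{d(x^p)}{d\tau}
=\frac{d}{dx}\log\frac{x^{p-1}}{\tau\pi_m}
=\frac{p-\Psi_m(x)}{x}.
\]
This proves the equivalence. Letting $x\to0$ gives $p_m\leq m$. The inequality $\pi_m'\geq0$ reads $\Psi_m\geq1+x\pi_m$, so $p_1=1$. For $m\geq2$, the function
\[
\frac{x}{\pi_m(x)}=\int_0^\infty(1+2s/x^2)^{m/2-1}e^{-s}ds
\]
is nonincreasing, which gives $\Psi_m\geq2+x\pi_m>2$.
\end{proof}

\section{Proof of Lemma \ref{lem:impact}}
\begin{proof}
The stealthy set is symmetric and is a product over the sensors. So it suffices to fix $l$ and $i$ and to maximize $\sum_kd_kz_k$, where $d_k=d_{li}[k]$ and $z_k=\bar r_{a,i}[k]$. Unrolling \eqref{eq:cusum}, no alarm occurs if and only if
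\begin{equation}\label{eq:int}
\Big|\sum_{k\in\mathcal I}z_k\Big|\leq\alpha+b|\mathcal I|
\end{equation}
for every interval $\mathcal I\subseteq\{0,\dots,N-1\}$.

Write $d_k=\int_0^\infty(1_{\{d_k>t\}}-1_{\{d_k<-t\}})dt$, and apply \eqref{eq:int} to the maximal intervals of the two level sets. Their total length integrates over $t$ to $\sum_k|d_k|$. Counting their endpoints, their number integrates to $\frac12\sum_k|d_k-d_{k-1}|$. Hence
\[
\sum_kd_kz_k\leq\frac\alpha2\sum_k|d_k-d_{k-1}|+b\sum_k|d_k|.
\]
Now take $z_k=b\sgn(d_k)+y_{k+1}-y_k$ with $y_k=\frac\alpha2\sgn(d_{k-1}-d_k)$. This choice satisfies \eqref{eq:int} by telescoping, and summation by parts shows that it attains the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:arl}}
We first express the derivatives of $\Lambda$ through random walk paths that cross $[0,h]$. Three further lemmas estimate these paths. The symbols introduced in this section are local to it.

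Let $\eta=\varphi/Q$ and $\nu(x)=\eta(x)-x$. Then $\nu(x)=\E[Z-x\mid Z>x]>0$ for a standard normal $Z$. By \cite{sampford}, $\eta$ is convex and $0<\eta'<1$. So $\nu$ is decreasing, and its tangent at zero gives
\begin{equation}\label{eq:nu}
\nu(b)\geq\sqrt{2/\pi}-(1-2/\pi)b\geq0.7978-0.3634b.
\end{equation}

\emph{Kernels.} For real $x,y$, put $f_1(x,y)=\varphi(y-x+b)$ and $\mathcal Fs(x)=\int_0^hf_1(x,y)s(y)dy$. Let $f_{j+1}(\cdot,y)=\mathcal Ff_j(\cdot,y)$. Let $k_j$ and $\mathcal K$ be the same objects with $b=0$. With $\lambda=e^{-b^2/2}$, we have $f_j(x,y)=\lambda^je^{-b(y-x)}k_j(x,y)$. Define
\begin{gather*}
R=\sum_{j\geq1}f_j,\qquad U=\sum_{j\geq1}\lambda^jk_j,\qquad q=R(0,h),\\
g=U(0,h)=e^{bh}q,\qquad \varrho=R(0,0)=R(h,h).
\end{gather*}
The kernel $U$ is symmetric. Since $\mathcal F$ has norm less than one on $C[0,h]$, the equation $v=s+\mathcal Fv$ has the unique solution
\begin{equation}\label{eq:solve}
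v(x)=s(x)+\int_0^hR(x,y)s(y)dy.
\end{equation}
After rescaling $[0,h]$ to $[0,1]$, the operator depends smoothly on $(h,b)$. This justifies the differentiations below.

\emph{Exit.} Let $Y_j$ be a random walk with steps $X_j\sim\mathcal N(-b,1)$, started at zero unless stated otherwise. Let $T=\min\{j\geq1:Y_j\notin[0,h]\}$ and $\mathcal T=\{Y_T>h\}$. Let $p(x)$ be the probability of $\mathcal T$ when $Y_0=x$. Define
\[
P=p(0),\quad\tilde P=1-p(h),\quad w=\frac{q\tilde P}{P},\quad\xi=\E[X_1\mid\mathcal T].
\]

\emph{Crossing.} Consider all finite paths from $0$ to $h$ with intermediate points in $[0,h]$, weighted by the product of their step densities. The total weight is $q$. Let $\E_*$ be expectation under the normalized weight. Let $M$ be the number of steps and $J\in[0,h]$ the first step, and put $\bar M=\E_*M$ and $\mu=\E_*J$. The law of $J$ is
\begin{equation}\label{eq:law}
\frac{\lambda\varphi(z)}{g}\psi(dz),\qquad\psi(dz)=\delta_h(dz)+U(z,h)dz
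\end{equation}
on $[0,h]$, where $\delta_h$ is the unit mass at $h$. Also, $U(y,h)=\int\lambda\varphi(y-z)\psi(dz)$ for every real $y$.

Reversing the order of the steps preserves the weight, so $J$ may be replaced by the last step. From the point $h-z$, the density of landing at $h$ is $\varphi(z+b)$, and the probability of passing $h$ is $Q(z+b)$. Therefore
\begin{equation}\label{eq:mills}
\Pr(T=j,\mathcal T)=q\,\E_*\big[1_{\{M=j\}}/\eta(b+J)\big].
\end{equation}

The first lemma uses the classical technique of varying the endpoint in a Fredholm equation \cite{bellman}.
\begin{lemma}\label{lem:id}
We have $\Lambda_h=q/P^2$, $\Lambda_b=\bar M\Lambda_h$ and $w=\xi+b-\varrho$. Moreover, $D\triangleq\Lambda_{hh}/\Lambda_h$ satisfies
\begin{equation}\label{eq:D}
D=2w+\varrho-b-\mu=w+\xi-\mu,
\end{equation}
and, for any $\beta$ that does not depend on $h$,
\begin{equation}\label{eq:xi}
\partial_h\big(P(\xi-\beta)\big)=-q\tilde P(\mu-\beta).
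\end{equation}
\end{lemma}
\begin{proof}
Differentiate $R(\cdot,y)=f_1(\cdot,y)+\mathcal FR(\cdot,y)$ and $p(x)=Q(h-x+b)+\mathcal Fp(x)$, integrating by parts for the derivative in $x$. By \eqref{eq:solve},
\begin{align*}
\partial_hR(x,y)&=R(x,h)R(h,y),\\
\partial_hp(x)&=-\tilde PR(x,h),\\
p'(x)&=\tilde PR(x,h)+PR(x,0).
\end{align*}
Differentiating the density of the first or last step gives $p'(0)=P(\xi+b)$, and $\partial_xR=-\partial_yR=q(\mu+b)$ at $(0,h)$. It follows that $\xi+b=w+\varrho$ and
\begin{equation}\label{eq:logq}
\partial_h\log P=-w,\qquad\partial_h\log q=\varrho-b-\mu.
\end{equation}
Also $\partial_hp'(0)=-q\tilde P(\mu+b)$, which gives \eqref{eq:xi}.

The ARL $\ell(x)$ from the initial value $x$ satisfies $\ell(0)=\Lambda$ and
\[
\ell(x)=1+\Phi(b-x)\Lambda+\mathcal F\ell(x).
\]
Note that $1-p$ solves $v=\Phi(b-\cdot)+\mathcal Fv$. The same differentiations now give
\begin{align*}
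\ell'(x)&=-\ell(h)R(x,h),\\
\partial_h\ell(x)&=\ell(h)R(x,h)+(1-p(x))\Lambda_h.
\end{align*}
Setting $x=0$ in the second line gives $P\Lambda_h=q\ell(h)$. Adding the two lines at $x=h$, the total derivative of $\ell(h)$ in $h$ is $\tilde P\Lambda_h=w\ell(h)$. So $P\ell(h)$ is constant in $h$, and it equals one at $h=0$. Thus $\Lambda_h=q/P^2$, and \eqref{eq:D} follows from \eqref{eq:logq}.

The coefficients of the equation for $\ell$ depend on $(x,b)$ only through $x-b$. Hence
\[
\partial_b\ell=-\ell'+\Phi(b-\cdot)\Lambda_b+\mathcal F\partial_b\ell.
\]
Solving and setting $x=0$ gives $P\Lambda_b=\ell(h)\sum_jjf_j(0,h)$, that is, $\Lambda_b=\bar M\Lambda_h$.
\end{proof}

The next lemma is a total positivity argument of the kind developed in \cite{karlin}. Put
\begin{gather*}
\kappa=1-\frac2h\int_0^hQ(x)dx,\\
\bar k=k_2(0,h)=\frac{e^{-h^2/4}\erf(h/2)}{2\sqrt\pi}.
\end{gather*}
\begin{lemma}\label{lem:tp}
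We have $\E[T\mid\mathcal T]\geq\bar M$, $\Var_*M\leq\bar M^2$ and $\bar k/\varphi(h)\geq\kappa$. Moreover,
\begin{equation}\label{eq:gmu}
g\geq\lambda\varphi(h)+\frac{\lambda^2\bar k}{1-\lambda\kappa},\qquad
\mu\leq\frac h2\Big(1+\frac{\lambda\varphi(h)}{g}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We claim that $c_j(z)=k_{j+1}(z,h)/k_j(z,h)$ is nonincreasing in $z$. For $j=1$, this holds because $\varphi(y-z)/\varphi(h-z)$ is nonincreasing in $z$ when $y\leq h$. Next, $c_{j+1}(z)$ is the mean of $c_j$ under the density proportional to $\varphi(y-z)k_j(y,h)$ on $[0,h]$. This density increases with $z$ in the likelihood ratio order, so the claim follows by induction.

Given $M=j\geq2$, the density of $J$ is proportional to $\varphi(z)k_{j-1}(z,h)$. Given $M=1$, we have $J=h$. By the claim, $J$ decreases stochastically as $M$ increases. By \eqref{eq:mills}, the law of $T$ given $\mathcal T$ is then the law of $M$ reweighted by a nondecreasing function, so $\E[T\mid\mathcal T]\geq\bar M$. The bound on $\mu$ also follows, since $\E_*[J\mid M=2]=h/2$ and $M=1$ has probability $\lambda\varphi(h)/g$.

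The claim gives $\mathcal Kk_j(\cdot,h)\leq c_j(0)k_j(\cdot,h)$ on $[0,h]$. By the Schur test on $L^2[0,h]$,
\[
c_j(0)\geq\|\mathcal K\|\geq\langle1,\mathcal K1\rangle/h=\kappa.
\]
This proves the bounds on $\bar k$ and $g$. Finally, $c_{j+1}(0)\leq c_j(0)$, so the law of $M$ is log-concave. Hence $\E_*[M-j\mid M>j]\leq\bar M$ for $j\geq0$. Multiplying by the probability of $M>j$ and summing gives $\E_*[M(M+1)]/2\leq\bar M^2$.
\end{proof}

Let $\gamma(y)$ denote $U(0,y)$ with $[0,\infty)$ in place of $[0,h]$, and let $\varrho_\infty=\gamma(0)$. Almost surely, exactly one cyclic shift of a Gaussian bridge from $0$ to $0$ stays nonnegative \cite{spitzer}. Hence
\[
\varrho_\infty=\frac1{\sqrt{2\pi}}\sum_{j\geq1}\frac{\lambda^j}{j^{3/2}}.
\]
Since $\lambda\varphi(0)\leq\varrho\leq\varrho_\infty$ and $\sum_jj^{-3/2}<2.6124$,
\begin{equation}\label{eq:rho}
\varrho_\infty<1.0422,\qquad0\leq\varrho_\infty-\varrho<0.644.
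\end{equation}

\begin{lemma}\label{lem:bd}
The probability $\tilde P$ is nonincreasing in $h$, and
\begin{enumerate}[(1)]
\item $\xi\geq\nu(b)$ and $\varrho\geq\eta(b)(1-\tilde P)$;
\item $w\geq g\exp\big(bh+2b\nu(h+b)\big)$;
\item $\E_*J^2\leq2b^2+4\log(\sqrt2+\lambda/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proof of (1): The probability of $\mathcal T$ given $X_1=z$ vanishes for $z<0$ and is nondecreasing in $z$. Thus $\xi\geq\E[X_1\mid X_1>0]=\nu(b)$. By \eqref{eq:solve}, $\varrho$ and $p(h)$ are the integrals of $\varphi(h-z+b)$ and $Q(h-z+b)$ against the same positive measure on $[0,h]$. The ratio of these integrands is at least $\eta(b)$.

Proof of (2): By reflection, $\tilde P$ is the probability of $\mathcal T$ for a walk from zero with drift $+b$. So it is nonincreasing in $h$, and a change of measure gives $\tilde P=P\,\E[e^{2bY_T}\mid\mathcal T]$. Given $\mathcal T$ and $Y_{T-1}=z$, the mean of $Y_T-h$ is $\nu(h-z+b)\geq\nu(h+b)$. Jensen's inequality gives the bound.

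Proof of (3): We have $\int_0^h\lambda\varphi(y)U(y,h)dy=g-\lambda\varphi(h)$. Also $\int_h^\infty U(h,y)dy\leq1$, since this is a discounted exit probability. Therefore $\int_0^\infty\lambda\varphi(y)U(y,h)dy\leq g$. Substituting $U(y,h)=\int\lambda\varphi(y-z)\psi(dz)$ and using \eqref{eq:law}, this becomes
\[
\E_*\big[e^{J^2/4}\Phi(J/\sqrt2)\big]\leq\sqrt2/\lambda.
\]
As $Q(x)\leq e^{-x^2/2}/2$ for $x\geq0$, we get $\E_*e^{J^2/4}\leq\sqrt2/\lambda+1/2$. Jensen's inequality concludes the proof.
\end{proof}

For large $h$, both $\mu$ and $\xi$ are close to $\beta=b+\varrho_\infty$. Related expansions for Gaussian walks appear in \cite{lotov,chang}. We need explicit constants that are uniform in $b$.
\begin{lemma}\label{lem:exp}
For $h\geq1.6$, let $\varepsilon=0.0933\,e^{-2.5(h-1.6)}/g$. Then $|\mu-\beta|\leq\varepsilon$ and $|\xi-\beta|\leq0.4\,\varepsilon w$.
\end{lemma}
\begin{proof}
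Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and let $G=\sum_{j\geq1}\lambda^j\varphi_j$. For $x>0$, the function $t\mapsto\lambda^t\varphi_t(x)1_{\{t>0\}}$ is a Schwartz function. Also $\int_0^\infty e^{-st}\varphi_t(x)dt=e^{-x\sqrt{2s}}/\sqrt{2s}$ for $\Re s>0$. Poisson summation gives
\[
G(x)=\sum_{j\in\mathbb Z}\frac{e^{-z_jx}}{z_j},\qquad z_j=\sqrt{b^2+4\pi\mathrm ij}.
\]
In $E=G'+bG$, the term $j=0$ cancels. We have $\Re z_j\geq\max(b,\sqrt{2\pi|j|})$, and hence $|1-b/z_j|\leq1$. For $x\geq1.6$, it follows that
\begin{equation}\label{eq:E}
|E(x)|\leq2\sum_{j\geq1}e^{-x\sqrt{2\pi j}}\leq0.04645\,e^{-2.5(x-1.6)}.
\end{equation}
Indeed, $\sqrt{2\pi}>2.5$. At $x=1.6$, the first four terms of the sum total less than $0.022855$, and an integral comparison bounds the rest by $0.000369$.

Splitting a path at its first negative point gives, for $y>0$,
\[
G(y)=\gamma(y)+\int_0^\infty\gamma(-s)G(y+s)ds.
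\]
Splitting it at its last step gives, for all real $y$,
\begin{equation}\label{eq:gam}
\gamma(y)=\lambda\varphi(y)+\lambda\int_0^\infty\varphi(y-z)\gamma(z)dz.
\end{equation}
By \eqref{eq:gam}, $\gamma(-s)\leq\varrho_\infty$ for $s\geq0$. So $\theta=\gamma'+b\gamma$ satisfies
\begin{equation}\label{eq:theta}
|\theta(y)|\leq|E(y)|+\varrho_\infty\int_y^\infty|E(x)|dx,\qquad y>0.
\end{equation}

Both $\gamma$ and $\gamma'$ are bounded. Differentiating \eqref{eq:gam} and integrating by parts, we obtain
\[
\theta(y)=(\beta-y)\lambda\varphi(y)+\lambda\int_0^\infty\varphi(y-z)\theta(z)dz.
\]
Treat the integral over $(h,\infty)$ as part of the source term, solve on $[0,h]$, and evaluate at $y=h$. By \eqref{eq:law},
\[
\theta(h)=g(\beta-\mu)+\int_h^\infty U(z,h)\theta(z)dz.
\]
For $z\geq h$, we have $U(z,h)=\int\lambda\varphi(z-y)\psi(dy)\leq\varrho_\infty$. Combining this with \eqref{eq:E} and \eqref{eq:theta} yields
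\[
g|\mu-\beta|\leq(1+0.4\varrho_\infty)^2\,0.04645\,e^{-2.5(h-1.6)}.
\]
By \eqref{eq:rho}, this proves the first bound.

Since $b>0$, both $P$ and $P\xi=\E[X_11_{\mathcal T}]$ tend to zero as $h\to\infty$. Integrate \eqref{eq:xi} from $h$ to $\infty$. The factor $q\tilde P/g=e^{-bh}\tilde P$ is nonincreasing, so the first bound gives $P|\xi-\beta|\leq0.4\,q\tilde P\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arl}]
Lemma~\ref{lem:id} gives $\Lambda_h,\Lambda_b>0$. Differentiating the path weights in $b$ gives
\begin{gather*}
\partial_b\log q=-h-b\bar M,\qquad\partial_b\bar M=-b\Var_*M,\\
\partial_b\log P=-\E[Y_T+bT\mid\mathcal T]\leq-h-b\bar M,
\end{gather*}
where the inequality uses Lemma~\ref{lem:tp}. Hence $\Lambda_{hb}\geq(h+b\bar M)\Lambda_h>0$. By the same lemma,
\[
\Lambda_{bb}=\bar M\Lambda_{hb}-b\Lambda_h\Var_*M\geq h\bar M\Lambda_h>0.
\]
It remains to show that $D>0$. We consider four cases.

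\emph{Case 1: $b\geq1$.} Lemma~\ref{lem:bd}(3) gives $\E_*J^2\leq4.2b^2$. Put $x=\mu/b$, so that $1+x\leq3.05$. By the Cauchy--Schwarz inequality,
\[
\E_*\frac{J}{b+J}\geq\frac{\mu^2}{\E_*[J(b+J)]}\geq\frac{x^2}{x+4.2}.
\]
Therefore
\[
(b+\mu)\,\E_*\frac1{b+J}\leq(1+x)\Big(1-\frac{x^2}{x+4.2}\Big)\leq\frac53.
\]
The last step is equivalent to $x^3-\frac{53}{15}x+2.8\geq0$, and the minimum of this cubic on $x\geq0$ is $2.8-2(53/45)^{3/2}>0$. Since $\eta(y)>y$, summing \eqref{eq:mills} over $j$ gives $w\geq0.6\tilde P(b+\mu)$.

For $b\geq1$, we have $\varrho_\infty<1/3$ and $\eta(b)>3/2$. Lemma~\ref{lem:bd}(1) thus gives $\tilde P\geq7/9$, and also $\varrho\geq b(1-\tilde P)$. By \eqref{eq:D},
\[
\frac{D}{b+\mu}\geq1.2\tilde P+\frac{1-\tilde P}{3.05}-1>0.006.
\]

\emph{Case 2: $b\leq1$ and $h\leq1$.} Here $\|\mathcal K\|\leq2\Phi(1/2)-1<0.383$ and $\int_0^1\varphi^2<0.1189$. Hence
\[
\varrho\leq\varphi(0)+\sum_{j\geq0}\langle\varphi,\mathcal K^j\varphi\rangle\leq0.399+\frac{0.1189}{0.617}<0.592.
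\]
By \eqref{eq:nu} and Lemma~\ref{lem:bd}(1), $2\xi+b>1.595$. Since $\mu\leq1$, we get $D=2\xi+b-\varrho-\mu>0$.

\emph{Case 3: $b\leq1$ and $1\leq h\leq1.6$.} Note that $1-\kappa=2Q(h)+2(\varphi(0)-\varphi(h))/h$. Direct evaluation gives the following bounds.
\[
\begin{array}{c|cccc}
h&1&1.3&1.5&1.6\\\hline
\varphi(h)\geq&0.2419&0.1713&0.1295&0.1109\\
\bar k\geq&0.1143&0.1187&0.1143&0.1103\\
1-\kappa\leq&0.6313&0.5438&0.4929&0.4697
\end{array}
\]
Both $\varphi(h)$ and $1-\kappa$ decrease in $h$. The function $\bar k$ is log-concave, so its minimum on an interval is at an endpoint. On the three subintervals, $\varphi(h)+\bar k/(1-\kappa)$ is therefore at least $0.352$, $0.339$ and $0.334$. In particular, it exceeds $1/3$.

By \eqref{eq:gmu},
\begin{equation}\label{eq:chord}
\frac{\lambda\varphi(h)}g\leq\frac{1-\lambda\kappa}{1+\lambda(\bar k/\varphi(h)-\kappa)}\leq1-\lambda+3\lambda\varphi(h).
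\end{equation}
The second inequality holds because the middle term is convex in $\lambda\in[0,1]$, equals one at $\lambda=0$, and is at most $3\varphi(h)$ at $\lambda=1$.

The function $\frac h2(1+3\varphi(h))$ is increasing, since $(h^2-1)\varphi(h)<0.18$. It is below $1.067$ at $h=1.6$. Also $1-\lambda\leq0.3935b$, by convexity in $b\in[0,1]$. So \eqref{eq:gmu} and \eqref{eq:chord} give
\begin{equation}\label{eq:mu3}
\mu\leq1.6(1-\lambda)+1.067\lambda\leq1.067+0.21b.
\end{equation}

Next, $\nu(2.6)>0.3$ and $1/\lambda-1\leq0.65b^2$. Lemma~\ref{lem:bd}(2) and \eqref{eq:chord} give
\[
w\geq\frac{e^{(h+0.6)b}}{3+0.65b^2/\varphi(h)}.
\]
The denominator is log-convex in $h$, so the right side is smallest at $h=1$ or $h=1.6$. Hence
\begin{equation}\label{eq:w3}
3w\geq\min\Big(\frac{e^{1.6b}}{1+0.9b^2},\frac{e^{2.2b}}{1+2b^2}\Big)\geq1+1.55b.
\end{equation}
To verify the last step, clear the denominators and expand the exponentials to degree five. The two differences are at least
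\begin{gather*}
0.05b+0.38b^2-0.72b^3+0.27b^4+0.08b^5,\\
0.65b+0.42b^2-1.33b^3+0.97b^4+0.42b^5.
\end{gather*}
Both are positive by the arithmetic--geometric mean inequality, pairing $b$ with $b^5$ and $b^2$ with $b^4$. From \eqref{eq:nu}, \eqref{eq:mu3} and \eqref{eq:w3},
\[
D\geq w+\nu(b)-\mu\geq0.064-0.057b>0.
\]

\emph{Case 4: $b\leq1$ and $h\geq1.6$.} By \eqref{eq:D} and Lemma~\ref{lem:exp},
\begin{equation}\label{eq:D4}
D\geq w(1-0.4\varepsilon)-\varepsilon.
\end{equation}
At $h=1.6$, \eqref{eq:gmu} and the table above give
\[
g\geq0.1109\lambda+\frac{0.1103\lambda^2}{1-0.5303\lambda}.
\]
The right side decreases in $b$, so the following bounds hold at $h=1.6$.
\[
\begin{array}{c|cccc}
b&(0,0.2]&[0.2,0.4]&[0.4,0.7]&[0.7,1]\\\hline
g\geq&0.329&0.286&0.202&0.127\\
\varepsilon\leq&0.284&0.327&0.462&0.735
\end{array}
\]
By \eqref{eq:logq}, \eqref{eq:rho} and Lemma~\ref{lem:exp},
\begin{equation}\label{eq:boot}
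\partial_h\log g=\varrho-\mu\geq-b-0.644-\varepsilon.
\end{equation}
Thus $\partial_h\log\varepsilon\leq\varepsilon-0.856$. Since $\varepsilon$ starts below $0.856$, it decreases in $h$. The tabulated bounds on $\varepsilon$ therefore hold for all $h\geq1.6$.

Suppose that $b\geq0.4$. By Lemma~\ref{lem:exp}, $w=\xi+b-\varrho\geq2b-0.4\varepsilon w$. Then \eqref{eq:D4} gives
\[
D\geq2b\,\frac{1-0.4\varepsilon}{1+0.4\varepsilon}-\varepsilon.
\]
This exceeds $0.08$ in the third column and $0.02$ in the fourth.

Suppose that $b\leq0.4$, and put $c=e^{bh}g$. Lemma~\ref{lem:bd}(2) gives $w\geq c$. By \eqref{eq:boot},
\[
\partial_h\log(\varepsilon/c)\leq-2.5+b+1.288+2\varepsilon<0.
\]
At $h=1.6$, we have $c\geq0.329$ in the first column, and $c\geq0.286e^{0.32}>0.393$ in the second. Hence $\varepsilon/c+0.4\varepsilon<0.98$ for all $h\geq1.6$, and \eqref{eq:D4} gives $D\geq0.02w>0$.

The four cases cover all $h,b>0$, so $\Lambda_{hh}=D\Lambda_h>0$.
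\end{proof}

\section{Proof of Theorem \ref{thm:cusum}}
\begin{proof}
Proof of (1): We first recall the classical relation $\tau=\Lambda(\alpha,b)/2$ (see \cite{siegmund}). If both statistics in \eqref{eq:cusum} are positive after a step, their sum has decreased by $2b$ in that step. By induction, the sum is at most $\alpha$ before the first alarm. So when one statistic first exceeds $\alpha$, the other is zero. By symmetry, $S_i^-$ signals first with probability $1/2$, and $S_i^+$ then starts afresh. Thus $\Lambda=\tau+\Lambda/2$.

By Theorem~\ref{thm:arl}, for $\alpha>0$ we have $d\tau/d\alpha>0$ and
\[
\frac{d^2\tau}{d\alpha^2}=\frac12\big(\Lambda_{hh}+2\delta\Lambda_{hb}+\delta^2\Lambda_{bb}\big)>0.
\]
Also, $\tau$ is continuous at $\alpha=0$ with value $\tau_0$. So $\tau$ maps $[0,\infty)$ onto $[\tau_0,\infty)$, and its inverse is strictly increasing and strictly concave.

Proof of (2): By Lemma~\ref{lem:impact},
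\[
\mathbb I_c=\max_l\big[b_0W_l+(V_l+\delta W_l)\alpha\big].
\]
This is a convex, piecewise affine function of $\alpha$ with at most $n$ pieces. Each piece has positive slope, because $H\neq0$ and $V_l>0$ for every nonzero row. If one index is maximal on an interval, then (1) gives strict concavity there. Otherwise, the interval has an interior point at which the slope in $\alpha$ jumps upward. Since $\alpha'(\tau)>0$, the slope in $\tau$ also jumps upward, which rules out concavity.

Proof of (3): One line dominates the others on $[0,\infty)$ if and only if it has both the largest intercept and the largest slope. The claim follows from (2).
\end{proof}
\end{document}
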